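\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\TT}{\bm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{dx}}
\newcommand{\dy}{\,\mathrm{dy}}
\newcommand{\ds}{\,\mathrm{ds}}
\newcommand{\dt}{\,\mathrm{dt}}
\newcommand{\der}{\mathrm{D}}
\newcommand{\pd}{\partial}
\newcommand{\pdnu}{\partial_{\bm{\nu}}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\numberwithin{equation}{section}

\title{Relapse, remission and the optimal treatment time\\ for small tumors in a diffuse interface model}
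\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cahn--Hilliard tumor model with nutrient and cytotoxic drug of Garcke, Lam and Rocca in dimension $d=2,3$, with quartic potential, constant vascular nutrient level and interface thickness $\eps$. The initial tumor may have any shape, but its mass $m_0$ must be small in terms of its isoperimetric ratio. For spatially constant doses that outweigh proliferation on average, we determine up to a bounded error when the treatment can be stopped. If the accumulated log-kill falls short of $\log m_0+\frac{d}{d+1}\log\frac1\eps$ by a fixed constant, the tumor grows back. From that point, an uninterrupted course of bounded length dissolves the tumor phase. The remission lasts at least a time of order $\eps^{-d/(d+1)}$, and forever if proliferation vanishes near the healthy phase. Within this class of doses we obtain explicit asymptotics for the optimal dose, cost and treatment time. The main tool is an almost monotonicity property of the diffuse isoperimetric ratio.
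\end{abstract}

\section{Introduction}
A course of chemotherapy should be as short as possible, yet long enough that the tumor does not return. Garcke, Lam and Rocca \cite{GLR} brought this question into the theory of phase field tumor models by making the treatment time an unknown of an optimal control problem. In a smooth bounded domain $\Omega\subset\R^d$, $d\in\{2,3\}$, with boundary $\Gamma$, and with the interface thickness $\eps$ made explicit, their model is
\begin{subequations}\label{state}
\begin{alignat}{2}
\pd_t\varphi&=\Delta\mu+(\PP\sigma-\cA-\alpha u)h(\varphi)\quad&&\text{in }\Omega\times(0,\infty),\label{state:phi}\\
\mu&=\eps^{-1}\Psi'(\varphi)-\eps\Delta\varphi&&\text{in }\Omega\times(0,\infty),\label{state:mu}\\
\pd_t\sigma&=\Delta\sigma-\CC\sigma h(\varphi)+\BB(\sigma_S-\sigma)\quad&&\text{in }\Omega\times(0,\infty),\label{state:sigma}\\
\pdnu\varphi&=\pdnu\mu=\pdnu\sigma=0&&\text{on }\Gamma\times(0,\infty),\\
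\varphi(0)&=\varphi_0,\quad\sigma(0)=\sigma_0&&\text{in }\Omega.
\end{alignat}
\end{subequations}
The tumor occupies the region where $\varphi\approx1$ and the host tissue the region where $\varphi\approx-1$. The variables $\mu$, $\sigma$ and $u\in[0,1]$ are the chemical potential, the nutrient and the dose. The function $h$ interpolates between $h(-1)=0$ and $h(1)=1$. We take $\Psi(s)=\frac14(1-s^2)^2$ and a constant vascular nutrient level $\sigma_S$.

The results of \cite{GLR} are the existence of an optimal dose and treatment time for a relaxed cost, and first order conditions. The authors suggest aiming at a state from which the tumor does not grow again, and they list periodic doses and the identification of stable equilibria as future problems. In this work we determine, for small tumors, how much treatment is needed to reach such a state. Set
\begin{equation}\label{def:Lambda}
k(u):=\tfrac12(\cA+\alpha u-\PP\sigma_S),\qquad
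\Lambda(t):=\int_0^tk(u(s))\ds,\qquad
L_\eps:=\log m_0+\frac{d}{d+1}\log\frac1\eps,
\end{equation}
where $m_0=\frac12\int_\Omega(1+\varphi_0)\dx$ is the initial tumor mass. In reference to the log-kill hypothesis of \cite{SSW}, we call $\Lambda$ the \emph{log-kill}. Given $\kappa>0$ and $b\ge0$, a \emph{regimen} is a pair $(u,\tau)$, with $u:[0,\tau]\to[0,1]$ measurable, such that
\begin{equation}\label{regimen}
\Lambda(t)-\Lambda(s)\ge\kappa(t-s)-b\qquad\text{for }0\le s\le t\le\tau.
\end{equation}
Rest periods, during which the tumor grows, are allowed. For instance, every dose of period $T_p$ for which $k(u)$ has mean at least $\kappa$ satisfies \eqref{regimen} with $b=\alpha T_p/2$.

Suppose that the initial tumor is small in terms of its isoperimetric ratio, and that $\eps$ is small. We prove the following, with constants independent of $\eps$.
\begin{enumerate}
\item If a regimen ends with $\Lambda(\tau)\le L_\eps-C_0$, the tumor regains its initial mass after a time $O(\log\frac1\eps)$.
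\item If a regimen reaches $\Lambda(\tau)=L_\eps-C_0$ and is followed by an uninterrupted effective dose for a bounded time, the tumor phase disappears. It stays absent for a time at least of order $\eps^{-d/(d+1)}$, and forever if $h$ vanishes near $-1$.
\item Among regimens that remove the tumor phase, an explicit constant dose minimizes the running cost of \cite{GLR}, with healthy target state, up to a bounded error.
\end{enumerate}
Thus the shape of the tumor, its location, the nutrient consumption and the arrangement of the cycles affect the required log-kill only by a bounded amount. For $d=3$, the shortest successful regimen has length
\[
\frac{3}{2(\cA+\alpha-\PP\sigma_S)}\log\frac1\eps+O(1).
\]
In particular, the treatment time predicted by \eqref{state} depends on the interface thickness and has no finite sharp interface limit.

Let us explain the exponent and the main difficulty. A droplet of radius $R$ has $\mu\sim1/R$, which raises $\varphi$ in the host tissue by about $\eps/R$. The dissolved mass is comparable to the mass $R^d$ of the droplet when $R^{d+1}\sim\eps$. For a general state with Ginzburg--Landau energy $E$ and mass $m$, the dissolved mass is only bounded by $C(\eps E)^{1/2}$. A uniform energy bound therefore gives no information below $m\sim\eps^{1/2}$. To reach the true threshold, one must show that $E$ decays like $m^{(d-1)/d}$. This has to hold over times of order $\log\frac1\eps$, through possible changes of topology and contact with $\Gamma$, and without a comparison principle. Theorem \ref{thm:ratio} provides this by a dichotomy. If $\norm{\nabla\mu}_{L^2}>1$, dissipation lowers the ratio $E/m^{(d-1)/d}$. Otherwise a Minkowski type identity holds, and the source term changes $E$ at just the rate that preserves the ratio, up to a small error. Since the mass rises and falls during a cycle, this step needs equipartition of energy from both sides, with a rate.

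Free treatment times were studied further by Cavaterra, Rocca and Wu \cite{CRW} and by Signori \cite{Sig}; see \cite{CRS} for recent work on optimality conditions in related systems. The work \cite{CRW} is closest to our question. For a different model with gradient flow structure, it shows that local energy minimizers are Lyapunov stable and hence suitable targets. Miranville, Rocca and Schimperna \cite{MRS} constructed a global attractor for \eqref{state} with $u=0$ when apoptosis dominates and $h$ takes negative values. In \cite{CGMR}, a target is reached in finite time by adding a sliding mode feedback to the equation. The critical droplet size is well known in equilibrium theory \cite{BCK,BGLN,CCELM}, and in simulations as the spontaneous shrinkage of drops \cite{YZF}. To our knowledge, it has not previously been proved to govern the evolution under a mass source, and no asymptotic formula in $\eps$ for the treatment time was available.

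Several of our tools are adapted from earlier work. The gradient bound follows Modica \cite{Mod} and Ilmanen \cite{Ilm}. The estimates near the wells, the density bound and the bound on the mean of $\mu$ follow ideas from \cite{Chen,HT,Ton,RS}. For the negative part of the discrepancy we apply Tartar's quadratic form for divergence free matrix fields \cite{Tar} to the stress tensor. All these estimates are proved below in the form that we need. Large tumors and doses violating \eqref{regimen} are not covered by our threshold and optimality results.

\paragraph{Plan of the paper.} Section \ref{sec:main} contains the assumptions and the main results. In Section \ref{sec:static} we study \eqref{state:mu} at a fixed time, and in Section \ref{sec:ratio} we deduce the almost monotonicity of the isoperimetric ratio. Relapse and remission are established in Section \ref{sec:threshold}, and the control problem is treated in Section \ref{sec:control}.

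\section{General assumptions and main results}\label{sec:main}

\paragraph{Notation.} We put $\vartheta:=\frac{d-1}d$ and $\gamma:=\frac1{54}$. The energy density, the discrepancy and the source term are
\[
e:=\frac\eps2\abs{\nabla\varphi}^2+\frac{\Psi(\varphi)}\eps,\qquad
\xi:=\frac\eps2\abs{\nabla\varphi}^2-\frac{\Psi(\varphi)}\eps,\qquad
S:=(\PP\sigma-\cA-\alpha u)h(\varphi),
\]
and $\xi_\pm\ge0$ are the positive and negative parts of $\xi$. We further set
\begin{gather*}
E:=\int_\Omega e\dx,\qquad m:=\int_\Omega\frac{1+\varphi}2\dx,\qquad H:=\int_\Omega h(\varphi)\dx,\qquad V:=\abs{\{\varphi>0\}},\\
\lambda:=\frac1{\abs\Omega}\int_\Omega\mu\dx,\qquad D:=\norm{\nabla\mu}_{L^2},\qquad
\II:=\frac E{m^\vartheta},\qquad\eta:=\frac{\eps}{m^{(d+1)/d}},
\end{gather*}
the last two when $m>0$. We call $\II$ the isoperimetric ratio. Positive constants $c,C$ may depend on $\Omega$, $h$, the coefficients of the model and the parameters fixed in the statement at hand. They never depend on $\eps$, $m_0$, the control or the solution.

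\begin{assump}\label{ass}\
\begin{itemize}
\item[$(\mathrm{A1})$] $\Omega\subset\R^d$, $d\in\{2,3\}$, is a smooth bounded domain, $\Psi(s)=\frac14(1-s^2)^2$ and $\eps\in(0,1)$.
\item[$(\mathrm{A2})$] $h\in C^2(\R;[0,1])$ is Lipschitz continuous, with $h(-1)=0$ and $h(1)=1$.
\item[$(\mathrm{A3})$] $\PP,\BB,\alpha>0$, $\cA,\CC\ge0$ and $\sigma_S\in(0,1]$ are constants with $\cA<\PP\sigma_S<\cA+\alpha$.
\item[$(\mathrm{A4})$] $\varphi_0\in H^3$ with $\pdnu\varphi_0=0$, and $\sigma_0\in H^1$ with $0\le\sigma_0\le1$.
\end{itemize}
\end{assump}
By $(\mathrm{A3})$, the untreated growth rate $k_0:=-k(0)$ is positive, and $k$ vanishes at the dose $u_c:=(\PP\sigma_S-\cA)/\alpha\in(0,1)$.

\paragraph{Useful preliminaries.} Let $u:\Omega\times(0,\infty)\to[0,1]$ be measurable. By \cite[Theorem 2.1]{GLR}, whose proof also applies for $d=2$, the system \eqref{state} has a unique global solution. It satisfies $0\le\sigma\le1$, $\varphi$ is continuous on $\overline\Omega\times[0,\infty)$, and on bounded time intervals
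\[
\varphi\in L^\infty(H^2)\cap L^2(H^3)\cap H^1(L^2),\qquad\mu\in L^2(H^2),\qquad\sigma\in L^2(H^2)\cap H^1(L^2).
\]
From \eqref{state:mu} we also get $\varphi\in L^2(H^4)$ and $\pdnu\Delta\varphi=0$. We call a time \emph{regular} if $\varphi\in H^3$, $\mu\in H^1$, $\pdnu\varphi=0$ and \eqref{state:mu} holds at that time. Almost every time is regular.

Since $h$ has a minimum at $-1$, we have $h(s)\le C(1+s)^2$. Since $\operatorname{dist}(s,\{\pm1\})\le2\Psi(s)^{1/2}$,
\begin{equation}\label{pre:point}
\abs{1+\varphi-2h(\varphi)}+\abs{1+\varphi-2\cdot\mathbf 1_{\{\varphi>0\}}}\le C\Psi(\varphi)^{1/2},
\end{equation}
and therefore
\begin{equation}\label{pre:mass}
\abs{m-H}+\abs{m-V}+\int_\Omega(1+\varphi)_-\dx\le C(\eps E)^{1/2},\qquad\norm{1+\varphi}_{L^2}^2\le C(V+\eps E).
\end{equation}
Note that $(\eps E)^{1/2}=(\II\eta)^{1/2}m$. Integrating \eqref{state:mu} and using $\abs{\Psi'}\le C(\Psi^{1/2}+\Psi^{3/4})$ gives the first of the following bounds, and the second is the Sobolev--Poincar\'e inequality:
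\begin{equation}\label{pre:lambda}
\abs\lambda\le C(E/\eps)^{1/2}\quad\text{if }E\le1,\qquad\qquad\norm{\mu-\lambda}_{L^6}\le CD.
\end{equation}
Testing \eqref{state:phi} with $1$ and $\mu$ yields $2m'=\int_\Omega S\dx$ and $E'=-D^2+\int_\Omega S\mu\dx$. As $\norm S_{L^{6/5}}\le CH^{5/6}$, it follows that
\begin{equation}\label{pre:energy}
\abs{m'}\le CH,\qquad E'\le-\tfrac12D^2+2\lambda m'+CH^{5/3}.
\end{equation}

Our first result holds for all controls, including those that depend on space.

\begin{thm}[Almost monotonicity of the isoperimetric ratio]\label{thm:ratio}
Under Assumption \ref{ass}, for every $K\ge1$ there are $m_1,\eta_1\in(0,1)$ and $C>0$ such that, for every measurable $u:\Omega\times(0,\infty)\to[0,1]$,
\begin{equation}\label{ratio}
\II'\le C\big(m^\gamma+\eta^{1/2}\big)
\end{equation}
at almost every time at which $0<m\le m_1$, $\eta\le\eta_1$ and $\II\le K$.
\end{thm}

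The next theorem is the main result of the paper.

\begin{thm}[Threshold between relapse and remission]\label{thm:threshold}
Under Assumption \ref{ass}, let $K_0\ge1$, $\kappa\in(0,k(1)]$ and $b\ge0$. There are positive constants $m_*,L_*,C_0,C_1,T_0,c,C$ such that the following holds whenever
\begin{equation}\label{data}
0<m_0\le m_*,\qquad E(0)\le K_0m_0^\vartheta,\qquad L_\eps\ge L_*,
\end{equation}
and $(u,\tau)$ is a regimen in the sense of \eqref{regimen}.
\begin{itemize}
\item[$(\mathrm i)$] \emph{Relapse.} Suppose that $\Lambda(\tau)\le L_\eps-C_0$ and $u=0$ after time $\tau$. Let $\tau_r:=\tau+(\Lambda(\tau)+C_1)/k_0$. Then $\tau_r\ge\tau$, and for $0\le t\le\tau_r$,
\begin{equation}\label{logkill}
\abs{\log\frac{m(t)}{m_0}+\Lambda(t)}\le C_1,\qquad\II(t)\le K_0+1,\qquad V(t)\ge\frac{m(t)}2.
\end{equation}
In particular, $m(\tau_r)\ge m_0$.
\item[$(\mathrm{ii})$] \emph{Remission.} Suppose that $\Lambda(\tau)=L_\eps-C_0$ and that the treatment is continued with $k(u)\ge\kappa$ on $[\tau,\tau+T_0]$. Then, for any later dose, including $u=0$,
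\begin{equation}\label{remission}
\norm{1+\varphi(t)}_{L^\infty}\le C\eps^{1/2}<1\qquad\text{for }0\le t-(\tau+T_0)\le c\,\eps^{-d/(d+1)}.
\end{equation}
If $h$ vanishes in a neighborhood of $-1$, this bound holds for all $t\ge\tau+T_0$, and $(\varphi,\sigma)$ converges uniformly and exponentially fast to a constant equilibrium $(\varphi_\infty,\sigma_S)$.
\end{itemize}
\end{thm}

\begin{remark}
Let $U\Subset\Omega$ be a smooth open set, not necessarily connected, and let $\varphi_0$ be the usual transition profile across $\pd U$. Then $m_0\to\abs U$ and $E(0)\to\frac{2\sqrt2}3\abs{\pd U}$ as $\eps\to0$. The quotient $\abs{\pd U}/\abs U^\vartheta$ is scale invariant. Hence every sufficiently small copy of a given shape satisfies \eqref{data} for all small $\eps$, and its size need not tend to zero with $\eps$.
\end{remark}

Finally, we consider the unrelaxed cost of \cite{GLR} with the healthy state as target. We replace its terminal penalties by the requirement that no tumor phase is left. For $\beta_Q\ge0$ and $\beta_u,\beta_T>0$, let
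\[
J(u,\tau):=\frac{\beta_Q}2\int_0^\tau\!\!\int_\Omega\abs{1+\varphi}^2\dx\dt+\frac{\beta_u}2\int_0^\tau\!\!\int_\Omega\abs u^2\dx\dt+\beta_T\tau.
\]
The problem is to
\begin{equation}\tag{P}\label{P}
\text{minimize }J(u,\tau)\text{ over all regimens }(u,\tau)\text{ with }\varphi(\tau)\le0\text{ in }\Omega.
\end{equation}
With $\beta:=\beta_u\abs\Omega$, we define
\[
u_*:=\min\Big\{1,\;u_c+\sqrt{u_c^2+2\beta_T/\beta}\Big\},\qquad c_*:=\frac{\beta u_*^2/2+\beta_T}{k(u_*)}.
\]

\begin{thm}[Optimal dose and treatment time]\label{thm:control}
In the setting of Theorem \ref{thm:threshold}, assume \eqref{data} and $\kappa\le k(u_*)$. Then the value $J_\eps$ of \eqref{P} satisfies $\abs{J_\eps-c_*L_\eps}\le C$. The constant dose $u_*$ attains this value up to $C$ and leads to the remission \eqref{remission}. Every admissible pair with $J(u,\tau)\le J_\eps+1$ satisfies
\begin{equation}\label{turnpike}
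\int_0^\tau\abs{u-u_*}^2\dt\le C,\qquad\abs{\Lambda(\tau)-L_\eps}\le C,\qquad\abs{\tau-\frac{L_\eps}{k(u_*)}}\le CL_\eps^{1/2}.
\end{equation}
Moreover, the infimum of $\tau$ over all admissible pairs differs from $L_\eps/k(1)$ by at most $C$.
\end{thm}

\section{Results on the chemical potential}\label{sec:static}
Throughout this section we fix a regular time.

\subsection{Auxiliary estimates}

\begin{lemma}\label{lem:point}
If $E\le1$, $D\le1$ and $\eps$ is sufficiently small, then
\[
\abs\varphi\le1+C\eps^{1/2},\qquad\eps e\le C,\qquad\eps\xi\le C\eps^{1/6}\qquad\text{in }\Omega.
\]
If in addition $\varphi<-\frac12$ in $\overline\Omega$, then $\abs{1+\varphi}\le C\eps^{1/2}$.
\end{lemma}

\begin{proof}
Let $w$ solve $w-\eps^2\Delta w=\eps\mu$ with $\pdnu w=0$. The Neumann resolvent is a contraction in $L^6$, so elliptic regularity and \eqref{pre:lambda} give $\norm{w-\eps\lambda}_{L^6}+\eps^2\norm{w-\eps\lambda}_{W^{2,6}}\le C\eps$. By the Gagliardo--Nirenberg inequality,
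\[
\abs w+\eps\abs{\nabla w}\le\eps\abs\lambda+C\eps^{1-d/6}\le C\eps^{1/2}.
\]
The function $\psi:=\varphi-w$ satisfies $\pdnu\psi=0$ and $\eps^2\Delta\psi=\Psi'(\varphi)-w\in C^{1,1/2}(\overline\Omega)$, so $\psi\in C^3(\overline\Omega)$. At a maximum point of $\psi$ we have $\Delta\psi\le0$, also if the point lies on $\Gamma$. Hence $\Psi'(\varphi)\le C\eps^{1/2}$ there. Together with the same argument at a minimum point, this proves the first and the last assertion.

We now use the variable $x/\eps$. Then $\Delta\psi=\Psi'(\psi)+f$, where $f:=\Psi'(\psi+w)-\Psi'(\psi)-w$ satisfies
\[
\abs f\le C\eps^{1/2},\qquad\abs{\nabla f}\le C\eps^{1/2}(1+\abs{\nabla\psi}).
\]
Let $a:=1+\eps^{1/6}$ and $G:=a^2-\psi^2\in[\eps^{1/6},4]$. Define $z:=\int_0^\psi(a^2-s^2)^{-1}\ds$ and $q:=\abs{\nabla z}^2$. Then $\nabla\psi=G\nabla z$ and
\[
\Delta z=\psi(2q-1)+(a^2-1)\frac\psi G+\frac fG.
\]
Since $\psi/G$ is an increasing function of $\psi$ and $\nabla(1/G)=2\psi\nabla z/G$, we find, wherever $q\ge\frac12$,
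\begin{equation}\label{bochner}
\tfrac12\Delta q\ge\nabla z\cdot\nabla\Delta z\ge2\psi\nabla z\cdot\nabla q+q\big(G(2q-1)-C\eps^{1/3}\big).
\end{equation}
The rescaled boundary has curvature $O(\eps)$ and $\pdnu z=0$, so $\pdnu q\le C_\Gamma\eps q$ there. Choose a function $\varrho$ of the distance to the boundary with $\norm\varrho_{C^2}\le C\eps$ and $\pdnu\varrho=-(C_\Gamma+1)\eps$. A positive maximum of $q\exp(\varrho)$ is then attained in the interior, and at that point $\abs{\nabla q}\le C\eps q$ and $\Delta q\le C\eps q$. If $q\ge\frac12$ at that point, \eqref{bochner} gives
\[
\eps^{1/6}(2q-1)\le C\eps^{1/3}+C\eps q^{1/2}.
\]
In all cases we conclude that $q\le\frac12+C\eps^{1/6}$ everywhere. Thus, in the rescaled variable, $\frac12\abs{\nabla\varphi}^2\le\frac14G^2+C\eps^{1/6}\le\Psi(\varphi)+C\eps^{1/6}$. This proves the remaining two bounds.
\end{proof}

\paragraph{Reflection.} To treat interior and boundary points together, we glue two copies of $\overline\Omega$ along $\Gamma$ using normal coordinates. The result is a closed connected manifold $M$ with a Lipschitz metric $g$. The even extensions satisfy $\varphi\in W^{2,6}(M)$ and $\mu\in H^1(M)$, and \eqref{state:mu} holds on $M$ with the Laplace--Beltrami operator. In the rest of this section, $\nabla$, $\Div$ and integrals without an indicated measure refer to $(M,g)$. We write $\omega(U):=\int_Ue$, so that $\omega(M)=2E$.

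There is $r_0>0$ such that each $p\in M$ is the center of a chart $\{\abs y<r_0\}$ with the following properties: $g_{ij}(0)=\delta_{ij}$, the $g_{ij}$ are uniformly Lipschitz, and Euclidean and geodesic distances differ at most by a factor $2$. We write $B_s=B_s(p)$ for the coordinate ball $\{\abs y<s\}$. We fix a smooth nonincreasing function $\zeta_0$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and put $\chi_s:=\zeta_0(\abs y/s)^2$.

In a chart, let $n:=(g^{ij})^{1/2}\der\varphi$, where $\der$ denotes coordinate derivatives, and define the stress tensor
\[
\TT:=eI-\eps\,n\otimes n.
\]
Its eigenvalues are $e$, with multiplicity $d-1$, and $-\xi$. In particular, $\tr\TT=(d-1)e-\xi$ and $\TT\le eI$.

\begin{lemma}\label{lem:local}
For every $H^1$ vector field $X$ with compact support in a chart,
\begin{equation}\label{stress}
\abs{\int\TT:\der X-\int(1+\varphi)\Div(\mu X)}\le C\int\big(\abs X+\abs y\abs{\der X}\big)e.
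\end{equation}
For every Lipschitz function $\zeta:M\to[0,1]$ and every $\delta\in(0,\frac12]$,
\begin{equation}\label{wells}
\int_{\{\abs\varphi>1-\delta\}}\zeta^2e\le C\delta\int_{\{\abs\varphi\le1-\delta\}}\zeta^2e+C\eps\norm{\nabla\zeta}_{L^\infty}\,\omega(\operatorname{supp}\zeta)+C\eps\int\zeta^2\mu^2.
\end{equation}
\end{lemma}

\begin{proof}
Testing \eqref{state:mu} with $X^l\pd_l\varphi$ and integrating by parts gives
\[
\int\big(e\,\delta^j_l-\eps g^{ij}\pd_i\varphi\,\pd_l\varphi\big)\pd_jX^l=\int(1+\varphi)\Div(\mu X)+O\Big(\int\abs Xe\Big),
\]
where the remainder collects the derivatives of the metric. The matrix on the left differs from $\TT$ by $O(\abs ye)$, which proves \eqref{stress}.

Let $j(s):=s-\operatorname{sign}s$ for $\abs s>1-\delta$, and $j(s):=-\delta s/(1-\delta)$ otherwise. Then $\abs j\le2\Psi^{1/2}$ and $\Psi'j\ge\frac12j^2$ on $\R$. For $\abs s>1-\delta$ we have $j'=1$ and $\Psi'j\ge\Psi$, and elsewhere $j'\ge-2\delta$. Testing \eqref{state:mu} with $\zeta^2j(\varphi)$ gives
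\[
\int\zeta^2\Big(\eps j'\abs{\nabla\varphi}^2+\frac{\Psi'j}\eps\Big)=\int\zeta^2\mu j-2\eps\int\zeta j\,\nabla\zeta\cdot\nabla\varphi.
\]
Now \eqref{wells} follows from $\mu j\le\Psi'j/(2\eps)+\eps\mu^2$ and $\abs j\abs{\nabla\varphi}\le Ce$.
\end{proof}

\subsection{A Minkowski identity for small tumors}
The next lemma relates the mean chemical potential to the part $E_{\mathrm{int}}$ of the energy that lies near the interface. The remainder $E-E_{\mathrm{int}}$ accounts for dissolved mass.

\begin{lemma}\label{lem:mink}
For every $K\ge1$ there is $R_0>0$ with the following property. Suppose that $R\le R_0$ and
\begin{equation}\label{mink:hyp}
\eps\le R^{d+1},\qquad E\le KR^{d-1},\qquad V\le KR^d,\qquad\abs\lambda\le K/R,\qquad D\le1.
\end{equation}
Then there is $E_{\mathrm{int}}\in[0,E]$ such that
\begin{equation}\label{mink}
\abs{2\lambda H-\vartheta E_{\mathrm{int}}}\le CR^{d-1+1/18},\qquad E-E_{\mathrm{int}}\le C\eps R^{-2}.
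\end{equation}
Moreover, $E_{\mathrm{int}}\ge cR^{d-1}$ unless $\varphi<-\frac12$ in $\overline\Omega$.
\end{lemma}

\begin{proof}
We take $R_0$ small, so that Lemma \ref{lem:point} applies. By \eqref{pre:lambda} and H\"older's inequality, on every coordinate ball,
\begin{equation}\label{mu:local}
\int_{B_s}\big(\abs{\mu-\lambda}+s\abs{\nabla\mu}\big)\le Cs^{d-1/2},\qquad\int_{B_s}\mu^2\le C\big(s^dR^{-2}+s^{2d/3}\big).
\end{equation}

\paragraph{First estimate: the positive discrepancy.} Where $\abs\varphi\le1-\delta$ we have $\eps e\ge\delta^2/4$, and hence $\xi_+\le C\eps^{1/6}\delta^{-2}e$. Elsewhere we use $\xi_+\le e$ and \eqref{wells}. The choice $\delta=\eps^{1/18}$ gives
\begin{equation}\label{xi:plus}
\int\chi_s\xi_+\le C\Big(\eps^{1/18}+\frac\eps s\Big)\omega(B_s)+C\eps\int_{B_s}\mu^2.
\end{equation}

\paragraph{Second estimate: a lower density bound.} Let $Z:=\{\abs\varphi\le\frac12\}\subset M$. We claim that, with $r=c_1R$ for some $c_1\in(0,\frac14]$,
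\begin{equation}\label{density}
\omega(B_r(p))\ge cR^{d-1}\qquad\text{for all }p\in Z.
\end{equation}
In the chart at $p$, let $F(s):=\int\chi_se$ and $\Theta(s):=s^{1-d}F(s)$. For $X=\chi_sy$, the relations $\TT\le eI$ and $y\cdot\der\chi_s=-s\pd_s\chi_s\le0$ imply
\[
\int\TT:\der X\ge(d-1)F(s)-sF'(s)-\int\chi_s\xi_+.
\]
We combine this with \eqref{stress}, \eqref{mu:local}, \eqref{xi:plus} and $\omega(B_s)\le F(2s)$. For $\eps\le s\le R$ we obtain
\begin{equation}\label{monotone}
\Theta'(s)\ge-C'\Big(\frac{\eps^{1/18}}s+\frac\eps{s^2}+1\Big)\Theta(2s)-C'\Big(\frac1R+s^{-1/2}\Big),
\end{equation}
with a constant $C'\ge1$. Put $\ell:=8C'$. Since $\abs{\nabla\varphi}\le C/\eps$, we have $e\ge c/\eps$ on $B_{c\eps}(p)$, and so $\Theta(\ell\eps)\ge c_0$ for a constant $c_0>0$. Choose $c_1$, and then $R_0$, so small that $\ell\eps\le r$ and
\[
C'(c_1+2r^{1/2})\le\frac{c_0}4,\qquad C'\Big(\eps^{1/18}\log\frac1\eps+r\Big)\le\frac18.
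\]
Let $s_0$ be the largest $s\in[\ell\eps,r]$ with $\Theta(s)\ge c_0$. If $s_0\ge r/2$, then \eqref{density} follows. Otherwise $\Theta(2s)\le c_0$ for $s\in[s_0,r/2]$. Integrating \eqref{monotone} over this interval gives $\Theta(r/2)\ge c_0/2$, and \eqref{density} follows again.

\paragraph{Third estimate: localization.} By \eqref{density} and $E\le KR^{d-1}$, an $R$-separated subset of $Z$ has at most $C$ points. Thus $Z$ is covered by at most $C$ geodesic balls of radius $\rho=R$. As long as two centers are closer than $100\rho$, we discard one of them and replace $\rho$ by $101\rho$. The procedure ends with centers $p_i$ and a radius $\rho\le CR$. From now on, $s:=10\rho$. The balls $B_{2s}(p_i)$ have disjoint closures, and the balls $B_{s/4}(p_i)$ cover $Z$. For each $p\in Z$, the ball $B_r(p)$ lies in some $B_{s/2}(p_i)$.

The complement of $\bigcup_iB_{s/4}(p_i)$ in $M$ is connected and does not meet $Z$. Since $V\le KR^d$, we have $\varphi<-\frac12$ on this complement. Define
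\[
E_{\mathrm{int}}:=\frac12\sum_i\omega(B_{s/2}(p_i)).
\]
The last assertion of the lemma now follows from \eqref{density}.

Let $A_i:=B_s(p_i)\setminus B_{s/2}(p_i)$. We apply \eqref{wells} with $\delta=\frac12$ to two cut-off functions that vanish on $\bigcup_iB_{s/4}(p_i)$ and have gradient $O(1/R)$. The first equals $1$ outside $\bigcup_iB_{s/2}(p_i)$. As $\int\mu^2\le CR^{-2}$, it gives the second bound in \eqref{mink}. The second equals $1$ on $A_i$ and is supported in $B_{2s}(p_i)$. With \eqref{mu:local}, we get
\begin{equation}\label{annulus}
\int_{B_{2s}(p_i)}\mu^2\le CR^{d-2},\qquad\omega(A_i)\le C\eps R^{d-2}.
\end{equation}

\paragraph{Fourth estimate: the negative discrepancy.} Fix $i$ and work in the chart at $p_i$. Let $\Sigma:=\chi_s\sqrt{\det g}\;\TT$, extended by zero to $\R^d$, and put $N:=(R^{d-1}/\eps)^{1/2}$. Since $\eps e\le C$, we have $\norm\Sigma_{L^2}\le C\norm e_{L^2(B_s)}\le CN$.

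Let $\theta$ be the Newtonian potential with $(d-1)\Delta_y\theta=\tr\Sigma$. Then $\norm{\der^2\theta}_{L^2(\R^d)}=\norm{\Delta_y\theta}_{L^2(\R^d)}\le CN$. Expanding the nonnegative integral $\int_{\R^d}\abs{\Sigma-(\Delta_y\theta)I+\der^2\theta}^2\dy$ yields Tartar's inequality
\begin{equation}\label{tartar}
\int_{\R^d}\big((\tr\Sigma)^2-(d-1)\abs\Sigma^2\big)\dy\le2(d-1)\int_{\R^d}\Sigma:\der^2\theta\dy.
\end{equation}
For the left-hand side, the eigenvalues of $\TT$ and the bound $\abs\xi\le e$ give
\begin{equation}\label{quadratic}
(\tr\TT)^2-(d-1)\abs\TT^2=-2(d-1)e\xi-(d-2)\xi^2\ge d\,e\xi_--5e\xi_+.
\end{equation}
For the right-hand side, let $X$ be $\der\theta$ minus its mean over $B_s$, so that $\norm X_{L^2(B_s)}\le CRN$. Using \eqref{stress},
\begin{align*}
\int_{\R^d}\Sigma:\der^2\theta\dy&=\int\TT:\der(\chi_sX)-\int\TT:(X\otimes\der\chi_s)\\
&\le CN\big(\norm\mu_{L^2(B_s)}+RD+RN+\norm e_{L^2(A_i)}\big).
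\end{align*}
By \eqref{annulus} and $\eps e\le C$, the first, second and fourth terms in the bracket are at most $CR^{(d-2)/2}=C(\eps/R)^{1/2}N\le CRN$. The right-hand side of \eqref{tartar} is therefore at most $CRN^2=CR^d/\eps$. Together with \eqref{quadratic}, \eqref{xi:plus} and $\eps^{1/18}\le R^{1/6}$, this shows that
\[
\int_{B_{s/2}}\eps e\,\xi_-\le C\int\chi_s\xi_++CR^d\le CR^{d-1+1/6}.
\]
Where $\abs\varphi\le1-\delta$ we have $\xi_-\le4\delta^{-2}\eps e\,\xi_-$. Elsewhere we use $\xi_-\le e$ and \eqref{wells}. Taking $\delta=R^{1/18}$ and recalling \eqref{xi:plus}, we arrive at
\begin{equation}\label{equi}
\int_{B_{s/2}(p_i)}\abs\xi\le CR^{d-1+1/18}.
\end{equation}

\paragraph{Conclusion.} Let $X_i:=\chi_sy$ in the chart at $p_i$. By \eqref{annulus} and \eqref{equi},
\[
\sum_i\int\TT:\der X_i=2(d-1)E_{\mathrm{int}}+O(R^{d-1+1/18}).
\]
On $B_{s/2}(p_i)$ we have $\Div X_i=d+O(R)$. Outside these balls $\varphi<-\frac12$, so that $h(\varphi)\le C\Psi(\varphi)$. Hence \eqref{pre:point} gives
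\[
\sum_i\int(1+\varphi)\Div X_i=4dH+O\big(R^{d+1}+R^{d/2}(\eps E)^{1/2}+\eps E\big)=4dH+O(R^{d+1}).
\]
We insert both relations into \eqref{stress}, whose right-hand side is $O(R^d)$. By \eqref{mu:local}, replacing $\mu$ by $\lambda$ causes an error $O(R^{d-1/2})$. This proves the first bound in \eqref{mink}.
\end{proof}

\subsection{A bound on the mean}

\begin{lemma}\label{lem:mean}
Let $K\ge1$, $m=R^d>0$ and $\II\le K$. If $R$ and $\eta$ are sufficiently small in terms of $K$, then
\[
\abs\lambda R^d\le C\big(R^{d-1}+DR^{5d/6}\big).
\]
\end{lemma}

\begin{proof}
By \eqref{pre:mass} we have $\frac12R^d\le V\le2R^d$ and $\norm{1+\varphi}_{L^1}+\norm{1+\varphi}_{L^2}^2\le CR^d$. Cover $M$ by balls $B_R(p_j)$ with bounded overlap, and let $V_j$ be the volume of $\{\varphi>0\}\cap B_R(p_j)$. The function $f:=\min\{1,(2\varphi+1)_+\}$ satisfies $\abs{\nabla f}\le Ce$ and $\int f\le CR^d$. The Sobolev inequality on each ball gives
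\[
\sum_jV_j^\vartheta\le C\int\big(\abs{\nabla f}+R^{-1}f\big)\le CR^{d-1}.
\]
As $\sum_jV_j\ge R^d$, some $V_j$ is at least $cR^d$. We work in the chart at this point $p_j$ and put $W(s):=\int\chi_s(1+\varphi)$.

For small $\eta$, \eqref{pre:mass} gives $W(2R)\ge cR^d$, while $W(s)\le CR^d$ for all $s$. So $s^{-d}W(s)$ loses half of its value between $s=2R$ and $s=C''R$, for a suitable constant $C''$. By the mean value theorem, there is $s\in(2R,C''R)$ with $d\,W(s)-sW'(s)\ge cR^d$. For $X=\chi_sy$ and small $R$, it follows that
\[
\int(1+\varphi)\Div X=d\,W(s)-sW'(s)+O(R^{d+1})\ge cR^d.
\]
Then \eqref{stress}, H\"older's inequality and \eqref{pre:lambda} yield
\[
\abs\lambda R^d\le CE+C\norm{1+\varphi}_{L^2}\big(R^{d/3}\norm{\mu-\lambda}_{L^6}+RD\big)\le C\big(R^{d-1}+DR^{5d/6}\big).\qedhere
\]
\end{proof}

\section{Almost monotonicity of the isoperimetric ratio}\label{sec:ratio}
We prove Theorem \ref{thm:ratio}. Consider a regular time at which its hypotheses and \eqref{pre:energy} hold, and put $R:=m^{1/d}$. For small $\eta_1$, \eqref{pre:mass} gives
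\begin{equation}\label{Hm}
\abs{H-m}+\abs{V-m}\le C\eta^{1/2}m\le\tfrac12m.
\end{equation}
Hence $\abs{m'}\le Cm$, and by \eqref{pre:energy},
\begin{equation}\label{I:prime}
m^\vartheta\II'=E'-\vartheta E\frac{m'}m\le-\frac12D^2+C\abs{2\lambda m-\vartheta E}+Cm^{5/3}.
\end{equation}

\paragraph{Large dissipation.} Let $D>1$. By Lemma \ref{lem:mean}, the right-hand side of \eqref{I:prime} is at most $-\frac12D^2+C(R^{d-1}+DR^{5d/6})$. This is negative if $m_1$ is small.

\paragraph{Small dissipation.} Let $D\le1$. Then Lemma \ref{lem:mean} gives $\abs\lambda\le C/R$. Since $\eps=\eta R^{d+1}$, the hypotheses \eqref{mink:hyp} hold with a larger $K$. From \eqref{mink} and \eqref{Hm} we obtain
\begin{align*}
\abs{2\lambda m-\vartheta E}&\le2\abs\lambda\abs{m-H}+\abs{2\lambda H-\vartheta E_{\mathrm{int}}}+(E-E_{\mathrm{int}})\\
&\le CR^{d-1}\big(\eta^{1/2}+R^{1/18}+\eta\big).
\end{align*}
As $R^{d-1}=m^\vartheta$ and $R^{1/18}\le m^\gamma$, inserting this into \eqref{I:prime} proves \eqref{ratio}.\qed

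\section{Relapse and remission}\label{sec:threshold}
We first record two bounds for the nutrient. The Neumann heat semigroup preserves positivity and maps $L^2$ to $L^\infty$ with norm at most $C(1+t^{-d/4})$. Since $\norm{h(\varphi)}_{L^2}\le H^{1/2}$ and $d/4<1$, Duhamel's formula for $\sigma-\sigma_S$ gives
\begin{equation}\label{nutrient}
\sigma(t)\le\sigma_S+\exp(-\BB t),\qquad\int_0^t\norm{\sigma-\sigma_S}_{L^\infty}\ds\le\frac1\BB+C\int_0^tH^{1/2}\ds.
\end{equation}

\subsection{The log-kill law and relapse}
We prove Theorem \ref{thm:threshold}(i). Set $C_1:=\PP/\BB+b+1$. Since $\Lambda(\tau)\ge-b$, we have $\tau_r\ge\tau$. By \eqref{regimen} and the choice $u=0$ after time $\tau$,
\begin{equation}\label{Lambda}
\begin{alignedat}{2}
\kappa t-b&\le\Lambda(t)\le\Lambda(\tau)+b-\kappa(\tau-t)\qquad&&\text{on }[0,\tau],\\
k_0(\tau_r-t)-C_1&=\Lambda(t)=\Lambda(\tau)-k_0(t-\tau)&&\text{on }[\tau,\tau_r].
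\end{alignedat}
\end{equation}
Let $[0,t_*]\subset[0,\tau_r]$ be the maximal interval on which the first two inequalities in \eqref{logkill} hold. Recall that $\eps^{d/(d+1)}=m_0\exp(-L_\eps)$. If $C_0\ge C_1+b$, then on $[0,t_*]$,
\[
m\le m_0\exp(C_1-\Lambda),\qquad\eta\le\exp\big(\Lambda-\Lambda(\tau)+C_1-C_0\big).
\]
For small $m_*$ and large $C_0$, Theorem \ref{thm:ratio} with $K=K_0+1$ and \eqref{Hm} therefore apply on $[0,t_*]$. Moreover, \eqref{Lambda} implies
\begin{equation}\label{errors}
\int_0^{t_*}\big(m^\gamma+\eta^{1/2}\big)\dt\le C\big(m_*^\gamma+\exp(-C_0/2)\big)=:\delta_*,
\end{equation}
where $C$ does not depend on $m_*$, $C_0$ or $\tau$. From the identity
\[
m'=-k(u)H+\frac\PP2\int_\Omega(\sigma-\sigma_S)h(\varphi)\dx
\]
and \eqref{Hm} we get $\abs{(\log m)'+k(u)}\le C\eta^{1/2}+\PP\norm{\sigma-\sigma_S}_{L^\infty}$. We integrate this inequality and \eqref{ratio}, using \eqref{nutrient} and \eqref{errors}. On $[0,t_*]$ this yields
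\[
\abs{\log\frac m{m_0}+\Lambda}\le\frac\PP\BB+C\delta_*,\qquad\II\le K_0+C\delta_*.
\]
We fix $m_*$ and $C_0$ so that $C\delta_*\le\frac12$. Both bounds are then strictly better than those defining $t_*$, and by continuity $t_*=\tau_r$. The third inequality in \eqref{logkill} follows from \eqref{Hm}. Finally, $\Lambda(\tau_r)=-C_1$ gives $m(\tau_r)\ge m_0$.\qed

\subsection{Dissolution of the tumor phase}\label{sec:dissolve}
We turn to Theorem \ref{thm:threshold}(ii) and put $R:=\eps^{1/(d+1)}$. We have $R^d\le\exp(-L_*)$ and $\tau\ge(L_*-C_0)/k(1)$. By choosing $L_*\ge C_0+1$ large, we may thus assume that $R$ is as small as needed and that $\PP\exp(-\BB\tau)\le\kappa$. Then \eqref{nutrient} gives
\begin{equation}\label{kill}
2m'\le-\kappa H\qquad\text{a.e. on }[\tau,\tau+T_0].
\end{equation}
The solution on $[0,\tau]$ does not depend on later doses. So part (i) provides a constant $K_1$ with $m(\tau)\le K_1R^d$ and $E(\tau)\le K_1R^{d-1}$.

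Let $\mathcal G$ be the set of regular times in $(\tau,\tau+T_0)$ at which $D\le1$ and $\varphi<-\frac12$ in $\overline\Omega$. At any regular time in $(\tau,\tau+T_0)$ with $E\le2K_1R^{d-1}$, the estimates \eqref{kill}, \eqref{pre:mass} and \eqref{pre:lambda} show that
\begin{equation}\label{critical}
\abs m+H+V\le CR^d,\qquad\abs\lambda\le C/R.
\end{equation}
We claim that, at almost every such time outside $\mathcal G$,
\begin{equation}\label{drop}
E'\le-c_2R^{d-1},
\end{equation}
with $c_2>0$ independent of $T_0$. If $D>1$, then \eqref{pre:energy} and \eqref{critical} give $E'\le-\frac12+CR^{d-1}$. If $D\le1$, then Lemma \ref{lem:mink} applies, and $E_{\mathrm{int}}\ge cR^{d-1}$ because the time is not in $\mathcal G$. Hence $\lambda H\ge cR^{d-1}$ by \eqref{mink}. In particular $\lambda>0$, and \eqref{pre:energy} and \eqref{kill} give $E'\le-\kappa\lambda H+CR^{5d/3}$. For small $R$, this proves \eqref{drop} in both cases.

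Set $T_0:=K_1/c_2+1$. Let $t':=\inf\mathcal G$, with $t':=\tau+T_0$ if $\mathcal G$ is empty. By continuity of $E$ and \eqref{drop},
\[
0\le E(t)\le\big(K_1-c_2(t-\tau)\big)R^{d-1}\qquad\text{for }t\in[\tau,t'].
\]
Thus $t'<\tau+T_0$, and $\mathcal G$ is not empty. We pick $t_c\in\mathcal G$ so close to $t'$ that $E\le2K_1R^{d-1}$ on $[\tau,t_c]$. By \eqref{critical}, $\abs{m(t_c)}\le C_2R^d$ for a constant $C_2$.

\subsection{Persistence of the remission}
Let $v:=1+\varphi$, let $\overline v=2m/\abs\Omega$ be its mean, and put
\[
Y:=\norm{\nabla v}_{L^2}^2+\eps^2\norm{\Delta v}_{L^2}^2.
\]
At time $t_c$, Lemma \ref{lem:point} gives $\abs v\le C\eps^{1/2}$, so $\Psi''(\varphi)\ge1$. Testing \eqref{state:mu} with $-\Delta\varphi$ then yields $Y/\eps\le D\norm{\nabla v}_{L^2}\le Y^{1/2}$. Hence $Y(t_c)\le\eps^2$.

With $f(v):=v^3-3v^2$, equations \eqref{state:phi} and \eqref{state:mu} become
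\[
\pd_tv+\eps\Delta^2v-\frac2\eps\Delta v=\frac1\eps\Delta f(v)+S,\qquad\pdnu v=\pdnu\Delta v=0.
\]
We test with $-\Delta v+\eps^2\Delta^2v$ and use Young's inequality to find
\[
\frac12Y'+\frac1\eps\norm{\Delta v}_{L^2}^2\le\frac1\eps\norm{\Delta f(v)}_{L^2}^2+\eps\norm S_{L^2}^2.
\]
If $\abs v\le1$, the Gagliardo--Nirenberg inequality $\norm{\nabla v}_{L^4}^2\le C\norm v_{L^\infty}\norm{\Delta v}_{L^2}$ implies $\norm{\Delta f(v)}_{L^2}\le C\norm v_{L^\infty}\norm{\Delta v}_{L^2}$. Moreover, $Y\le C\norm{\Delta v}_{L^2}^2$. So there is a constant $a_0\in(0,1)$ such that, as long as $\norm v_{L^\infty}\le a_0$,
\begin{equation}\label{Y}
Y'+\frac c\eps Y\le2\eps\norm S_{L^2}^2\le C\eps.
\end{equation}

Consider the maximal interval starting at $t_c$ on which $\norm v_{L^\infty}\le a_0$ and $\abs m\le2C_2R^d$. On this interval, \eqref{Y} gives $Y\le C\eps^2$. Agmon's inequality yields
\[
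\norm{v-\overline v}_{L^\infty}^2\le C\norm{\nabla v}_{L^2}\norm{\Delta v}_{L^2}\le CY/\eps\le C\eps.
\]
Since $R^d\le\eps^{1/2}$, we get $\norm v_{L^\infty}\le C\eps^{1/2}<a_0$. Furthermore, $h(\varphi)\le Cv^2$ implies
\[
\abs{m'}\le C\norm v_{L^2}^2\le C(m^2+Y)\le CR^{2d}.
\]
The interval therefore has length at least $cR^{-d}=c\,\eps^{-d/(d+1)}$, whatever the dose. As $t_c\in(\tau,\tau+T_0)$ and $\eps$ is small, this proves \eqref{remission}.

If $h$ vanishes near $-1$, we choose $a_0$ so small that $h(\varphi)=0$ whenever $\abs v\le a_0$. Then $S=0$ and $m$ is constant, so the interval is unbounded. By \eqref{Y}, $Y$ decays exponentially, and so does $\norm{v-\overline v}_{L^\infty}$. By \eqref{state:sigma}, the same is true of $\norm{\sigma-\sigma_S}_{L^\infty}$. The proof of Theorem \ref{thm:threshold} is complete.\qed

\section{The optimal dose and treatment time}\label{sec:control}
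We prove Theorem \ref{thm:control}. Differentiation shows that $u_*$ minimizes $(\beta u^2/2+\beta_T)/k(u)$ over $(u_c,1]$, with minimal value $c_*$. The quadratic polynomial $\beta u^2/2+\beta_T-c_*k(u)$ is thus nonnegative on $[0,1]$ and vanishes at $u_*$. It is therefore at least $\frac\beta2(u-u_*)^2$ on $[0,1]$. Consequently, every regimen satisfies
\begin{equation}\label{J:lower}
J(u,\tau)\ge c_*\Lambda(\tau)+\frac\beta2\int_0^\tau\abs{u-u_*}^2\dt.
\end{equation}

\paragraph{Lower bound.} If $(u,\tau)$ is admissible for \eqref{P}, then $V(\tau)=0$. By Theorem \ref{thm:threshold}(i),
\begin{equation}\label{necessary}
\Lambda(\tau)>L_\eps-C_0.
\end{equation}
Together with \eqref{J:lower}, this gives $J_\eps\ge c_*(L_\eps-C_0)$.

\paragraph{Upper bound.} Let $\tau_1:=(L_\eps-C_0)/k(u_*)$. Since $k(u_*)\ge\kappa$, the pair $(u_*,\tau_1+T_0)$ is a regimen. By Theorem \ref{thm:threshold}(ii), it is admissible and leads to remission. On $[0,\tau_1]$, \eqref{pre:mass} and \eqref{logkill} give $\norm{1+\varphi}_{L^2}^2\le Cm\le C\exp(-\kappa t)$. On $[\tau_1,\tau_1+T_0]$ this norm is bounded, by the energy bound of Section \ref{sec:dissolve} before $t_c$ and by the uniform bound after $t_c$. Hence
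\[
J_\eps\le J(u_*,\tau_1+T_0)\le C+c_*k(u_*)(\tau_1+T_0)\le c_*L_\eps+C.
\]

\paragraph{Almost optimal regimens.} Let $(u,\tau)$ be admissible with $J(u,\tau)\le J_\eps+1$. The upper bound, \eqref{J:lower} and \eqref{necessary} give the first two estimates in \eqref{turnpike}. Moreover, $\beta_T\tau\le J(u,\tau)\le CL_\eps$, so
\[
\abs{\Lambda(\tau)-k(u_*)\tau}\le\frac\alpha2\int_0^\tau\abs{u-u_*}\dt\le C\tau^{1/2}\le CL_\eps^{1/2}.
\]
This proves the third estimate.

\paragraph{Shortest treatment.} Since $\Lambda(\tau)\le k(1)\tau$, \eqref{necessary} shows that every admissible pair has $\tau>(L_\eps-C_0)/k(1)$. By Theorem \ref{thm:threshold}(ii), the full dose $u=1$ is admissible with $\tau=(L_\eps-C_0)/k(1)+T_0$.\qed

\end{document}
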